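\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1.25in]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\FDR}{\textnormal{FDR}}
\newcommand{\Pow}{\textnormal{Pow}}
\newcommand{\eps}{\varepsilon}

\title{Completeness of conditional calibration and\\ most powerful false discovery rate control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
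\maketitle

\begin{abstract}
Conditional calibration controls the false discovery rate (FDR) using one fact about each null hypothesis: given a statistic $S_i$, the data have a known distribution. We determine how much this fact can deliver. A procedure controls the FDR under this assumption alone, with the set of true nulls allowed to be random, if and only if its conditional FDR contributions are bounded by Rao--Blackwellized weights. This class contains the dependence-adjusted Benjamini--Hochberg (dBH) procedure, Storey's procedure, AdaPT and the knockoff+ filter. For every prior the class has a most powerful member, which we describe by a Neyman--Pearson lemma. Our main result is an algorithm that comes within $\eps$ of the optimal power, for any number $m$ of hypotheses, any dependence and any prior. It controls the FDR at level $\alpha$ in finite samples, Monte Carlo error included, and uses $\exp\{O(\eps^{-3}\log^2(m/\alpha\eps))\}$ draws from the conditional null distributions. In linear regression with any full-rank design, it is at least as powerful, up to $\eps$, as dBH and every knockoff+ filter.
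\end{abstract}

\section{Introduction}

An analyst who wants finite-sample control of the false discovery rate (FDR) with dependent test statistics has several methods to choose from, and little theory to guide the choice. The procedure of \citet{bh95} (BH) can fail even for correlated two-sided $z$-tests \citep{dobriban26,lei26}. The knockoff filter \citep{bc15} and the conditional calibration method of \citet{fl22} are valid, but either can be much more powerful than the other. Fithian and Lei posed the problem of finding methods that use the information available to knockoffs without their randomization and binarization. They suggested data-dependent weights as one possible route.\footnote{See Sections 7.1 and 7.3 of the July 2020 arXiv version, whose numbering we follow.}

This article shows that the suggested route leads to \emph{every} procedure that the underlying assumption can justify, and then finds the best one. Theorem~\ref{thm:complete} characterizes the valid procedures. Theorem~\ref{thm:np} describes the most powerful of them for a given prior, and shows that it needs no randomization in continuous exponential families.

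The optimal procedure solves a linear program over the whole sample space, whose size after discretization is exponential in the number $m$ of hypotheses. Our main result, Theorem~\ref{thm:main}, shows that the program never has to be written down. A nearly optimal decision at the observed data can be found by recursive conditional calibration of depth $O(\log m)$. No sparsity, exchangeability, weak dependence or asymptotic regime is assumed.

\subsection{Multiple testing with conditionally simple nulls}\label{sec:setup}

We observe $X\sim P\in\cP$, with values in a standard Borel space, and test $H_1,\dots,H_m\subset\cP$. Throughout, we assume that there are a known distribution $Q$ and statistics $S_1,\dots,S_m$ such that
\begin{equation}\label{eq:model}
P\ll Q \ \text{ for all } P\in\cP,\qquad \frac{dP}{dQ}\ \text{ is a function of } S_i \text{ whenever } P\in H_i .
\end{equation}
Under $H_i$, the law of $X$ given $S_i$ is then $Q(\cdot\mid S_i)$. Three standard cases are the following.
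\begin{itemize}
\item An exponential family with sufficient statistic $T$ and $H_i:\theta_i=0$. Here $S_i=T_{-i}$, and $Q$ is any member with $\theta_1=\dots=\theta_m=0$. This covers correlated $z$- and $t$-tests, the Gaussian linear model and Gaussian graphical models.
\item Independent $p$-values with densities, uniform under the null. Here $S_i=p_{-i}$.
\item Model-X regression \citep{cfjl18} with a dominated response. Under $Q$ the response is independent of the covariates, and $S_i$ consists of the response and all covariates but the $i$th.
\end{itemize}

A procedure returns a possibly randomized rejection set $\cR\subseteq[m]$ of size $R$. With the convention $0/0=0$, define the \emph{share} of hypothesis $i$ as
\[
a_i(x)=\EE\left[\frac{1\{i\in\cR\}}{R}\ \Big|\ X=x\right].
\]
If $\cH_0$ is the set of true nulls, then $\FDR=\EE\sum_{i\in\cH_0}a_i(X)$.

Conditional calibration uses \eqref{eq:model} for one hypothesis at a time, and never asks which other hypotheses are true. The next definition isolates this assumption.

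\begin{definition}
A joint law of $X$ and a random set $\cH_0\subseteq[m]$ is a \emph{leave-one-out law} if $X$ has a density with respect to $Q$ and, for each $i$, the measure $\PP(X\in\cdot\,,\ i\in\cH_0)$ has a $Q$-density that is a function of $S_i$. A procedure is \emph{$S$-valid} at level $\alpha\in(0,1)$ if $\FDR\le\alpha$ under every leave-one-out law.
\end{definition}

In words: given $S_i$ and the event that hypothesis $i$ is null, the data follow $Q(\cdot\mid S_i)$. Each $P\in\cP$, with its fixed set of nulls, is a leave-one-out law. An $S$-valid procedure therefore controls the FDR in the usual frequentist sense. The converse can fail (Section~\ref{sec:fixed}), but the main finite-sample methods are $S$-valid (Section~\ref{sec:examples}).

To measure power, fix functions $b_1,\dots,b_m\ge0$ of the data. Write $b(A)=\sum_{i\in A}b_i$ and $B=b([m])$, and normalize so that $\EE_QB=1$. Define
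\[
\Pow(\cR)=\EE_Q\, b(\cR).
\]
For example, let $\Pi$ be a prior on distributions having $m_1(P)\ge1$ false nulls, and take
\[
b_i(x)=\int \frac{1\{P\notin H_i\}}{m_1(P)}\,\frac{dP}{dQ}(x)\,\Pi(dP).
\]
Then $\Pow(\cR)$ is the expected fraction of false nulls that are rejected. The prior defines power only. None of our FDR guarantees depends on it.

\subsection{Optimality under FDR control}

When the FDR is averaged over a prior, optimal procedures are known and are based on local false discovery rates \citep{sc07,hr21}. They need not be valid if the prior is wrong. \citet{alm22} give model-X procedures with frequentist control, and conjecture that they are asymptotically optimal in a Bayesian linear model.

The work closest to ours is that of \citet{rhpa22}. They formulate optimal frequentist FDR and familywise error control as infinite linear programs, and solve them for a few exchangeable hypotheses. \citet{dh26} give a scalable algorithm for a familywise version. We know of no earlier algorithm of subexponential cost for finite-sample optimal FDR control with general dependence and a general prior.

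Another line of work enlarges the rejection set of a given method. Examples are calibrated knockoffs \citep{lfl22}, boosted e-BH \citep{lr24}, closed BH \citep{goeman26} and anchoring \citep{ramdas26}. These results do not bound the power that is still unused. Finally, every FDR-controlling procedure can be represented by compound e-values \citep{iwr24} or by e-closure \citep{xu25}. Those representations cover more procedures than Theorem~\ref{thm:complete}, but their inputs must satisfy an expectation constraint for each of the $2^m$ null configurations. The input to our representation is an arbitrary map from the data to a simplex, and this makes optimization possible.

\section{Optimal FDR control by conditional calibration}

\subsection{Conditional calibration is complete}

A \emph{weight function} is a measurable map $w=(w_1,\dots,w_m)$ with $w_i(x)\ge0$ and $\sum_iw_i(x)\le1$. We call $w$ a \emph{witness} for a procedure if
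\begin{equation}\label{eq:witness}
\EE_Q[a_i\mid S_i]\ \le\ \alpha\,\EE_Q[w_i\mid S_i]\quad\text{almost surely, for every } i .
\end{equation}
One can think of $w$ as a rule that uses the data to name a single hypothesis. The FDR budget of $H_i$ is $\alpha$ times the conditional null probability that $i$ is named. \citet[Section 7.3]{fl22} observed that \eqref{eq:witness} is sufficient for FDR control with fixed nulls. It is in fact equivalent to $S$-validity.

\begin{theorem}[Completeness]\label{thm:complete}
For any procedure, the following are equivalent.
\begin{enumerate}[(i)]
\item It is $S$-valid at level $\alpha$.
\item For all events $E_i\in\sigma(S_i)$, we have $\sum_i\EE_Q[a_i1_{E_i}]\le\alpha\,Q(\bigcup_iE_i)$.
\item It has a witness.
\end{enumerate}
\end{theorem}

\begin{proof}
(iii) $\Rightarrow$ (i). Let $f_i(S_i)$ be the density of $\PP(X\in\cdot\,,\ i\in\cH_0)$. Then
\begin{equation}\label{eq:fdr}
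\FDR=\sum_i\EE_Q[f_ia_i]\le\alpha\sum_i\EE_Q[f_iw_i]=\alpha\,\EE\sum_{i\in\cH_0}w_i(X)\le\alpha .
\end{equation}

(i) $\Rightarrow$ (ii). We may assume that $E=\bigcup_iE_i$ has positive probability. Draw $X$ from $Q(\cdot\mid E)$ and set $\cH_0=\{i:X\in E_i\}$. This is a leave-one-out law with $f_i=1_{E_i}/Q(E)$, and (ii) says that its FDR is at most $\alpha$.

(ii) $\Rightarrow$ (iii). For bounded $\lambda_i(S_i)\ge0$, apply (ii) to $E_i=\{\lambda_i>t\}$ and integrate over $t>0$:
\begin{equation}\label{eq:layer}
\sum_i\EE_Q[\lambda_ia_i]\le\alpha\,\EE_Q\max_i\lambda_i .
\end{equation}
The weight functions form a closed, bounded, convex subset of $L^2(Q)^m$. Hence the continuous convex function
\[
\Psi(w)=\sum_i\EE_Q\big(\EE_Q[a_i-\alpha w_i\mid S_i]\big)_+^2
\]
has a minimizer $w$ among them. Put $\lambda_i=(\EE_Q[a_i-\alpha w_i\mid S_i])_+$, and let $w'$ give weight one to an index maximizing $\lambda_i$. The derivative of $\Psi$ at $w$ in the direction $w'-w$ is nonnegative, which means that $\EE_Q\max_i\lambda_i\le\sum_i\EE_Q[\lambda_iw_i]$. By \eqref{eq:layer},
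\[
\Psi(w)=\sum_i\EE_Q[\lambda_i(a_i-\alpha w_i)]\le0 .
\]
So $w$ is a witness.
\end{proof}

\begin{remark}
The equivalence of (ii) and (iii) is a marriage theorem in the tradition of \citet{strassen65} and \citet{border91}. Each data set supplies a budget $\alpha$, which may be divided among the $m$ level sets $\{S_i=s\}$ passing through it. Condition (ii) says that no family of level sets demands more than its union can supply.
\end{remark}

\subsection{A Neyman--Pearson lemma}

A \emph{price system} is a vector $\lambda=(\lambda_1,\dots,\lambda_m)$ in which $\lambda_i\ge0$ is a $Q$-integrable function of $S_i$. Write $\bar\lambda(A)=|A|^{-1}\sum_{i\in A}\lambda_i$, with $\bar\lambda(\emptyset)=0$, and define
\[
F(\lambda)=\EE_Q\Big[\max_{A\subseteq[m]}\big\{b(A)-\bar\lambda(A)\big\}+\alpha\max_i\lambda_i\Big],\qquad F^*=\inf_\lambda F(\lambda).
\]
The integrand is nonnegative and convex in $\lambda$, and $F^*\le F(0)=1$. Since $\EE_Q\bar\lambda(\cR)=\sum_i\EE_Q[\lambda_ia_i]$, a procedure with witness $w$ satisfies
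\begin{align}
F(\lambda)-\Pow(\cR)
&=\EE_Q\Big[\max_A\{b(A)-\bar\lambda(A)\}-\{b(\cR)-\bar\lambda(\cR)\}\Big]\notag\\
&\quad+\alpha\,\EE_Q\Big[\max_i\lambda_i-\sum_i\lambda_iw_i\Big]+\sum_i\EE_Q\big[\lambda_i(\alpha w_i-a_i)\big].\label{eq:gap}
\end{align}
All three terms are nonnegative. By Theorem~\ref{thm:complete}, no $S$-valid procedure has power above $F^*$. This bound is attained.

\begin{theorem}[Most powerful procedure]\label{thm:np}
There are an $S$-valid procedure with power $F^*$ and a price system $\lambda$ with $F(\lambda)=F^*$. A procedure with witness $w$ has power $F^*$ if and only if, almost surely,
\begin{enumerate}
\item $\cR$ maximizes $b(A)-\bar\lambda(A)$ over $A\subseteq[m]$;
\item $\sum_i\lambda_iw_i=\max_i\lambda_i$; and
\item equality holds in \eqref{eq:witness} wherever $\lambda_i>0$.
\end{enumerate}
Suppose also that $S_i=T_{-i}$, where $T(X)\in\RR^d$ has a Lebesgue density under $Q$, and that each $b_i$ is a function of $T$. Then some most powerful $S$-valid procedure is a nonrandomized function of $T$.
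\end{theorem}

The proof uses Theorem~\ref{thm:main} below and is given in Appendix~\ref{app:proofs}.

\begin{remark}
Unless they vanish, the optimal prices define a least favorable leave-one-out law. Under it, $X$ has density proportional to $\max_j\lambda_j$, and the local false discovery rate of hypothesis $i$ is $\lambda_i/\max_j\lambda_j$. The optimal procedure trades power under the prior against FDR under this law. Given the prices, it is evaluated by sorting $b_i-\lambda_i/r$ for each candidate size $r$.
\end{remark}

\subsection{Attaining the optimum}

Theorem~\ref{thm:np} leaves $m$ unknown functions of high-dimensional statistics, coupled across the sample space. Our main result avoids solving for them. An \emph{oracle call} is either one draw from a conditional null distribution $Q(\cdot\mid S_i=s)$, or one evaluation of $(b_1,\dots,b_m)$ up to a fixed constant factor.

\begin{theorem}[Computation]\label{thm:main}
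Let $\eps\in(0,1)$. For every model satisfying \eqref{eq:model} and all $b_1,\dots,b_m$, the procedure of Section~\ref{sec:computation} has the following properties.
\begin{enumerate}
\item It is $S$-valid at level $\alpha$. In particular, $\FDR\le\alpha$ for every $P\in\cP$.
\item Its power is at least $F^*-\eps$.
\item It makes at most $\exp\{C\eps^{-3}\log^2(2m/\alpha\eps)\}$ oracle calls, where $C$ is a universal constant.
\end{enumerate}
\end{theorem}

Apart from oracle calls, the procedure evaluates the $S_i$, sorts, and solves explicit convex programs of size polynomial in $m$ and $\log(1/\alpha\eps)$. The number of these operations obeys a bound of the same form. For fixed $\alpha$ and $\eps$, the bound is $m^{O(\log m)}$.

\section{Examples}\label{sec:examples}

\subsection{The dBH and Storey procedures}

The proof of Theorem 1 in \citet{fl22} bounds $\EE_Q[a_i\mid S_i]$ by $\alpha/m$. Thus dBH and its recursive refinements have the \emph{uniform witness} $w_i=1/m$. So does BH for independent $p$-values.

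The procedure of \citet{sts04} for independent $p$-values, with tuning parameter $\tau$, satisfies the standard leave-one-out bound
\[
\EE_Q[a_i\mid p_{-i}]\le\frac{\alpha(1-\tau)}{1+\#\{j\ne i:p_j>\tau\}} .
\]
The right side equals $\alpha\,\EE_Q[w_i\mid p_{-i}]$ for $w_i=1\{p_i>\tau\}/\#\{j:p_j>\tau\}$. This form of adaptation to the null proportion is therefore a special case of weighting. By \eqref{eq:fdr}, the same weight function gives valid budgets under any known dependence.

\subsection{Knockoffs and AdaPT}

These methods have a common structure. There are a masked statistic $M$ and signs $\sigma_j\in\{-1,0,1\}$, where $M$ determines which signs are zero. For each $j$ there is a $Q$-preserving map $\tau_j$ of the data that reverses $\sigma_j$ and fixes $S_j$, $M$ and $\sigma_{-j}$.

A \emph{peeling rule} starts from $\{j:\sigma_j\ne0\}$ and removes indices one at a time until it chooses to stop. Its choices may depend on $M$, on the signs of the removed indices, and on the total number of negative signs. Let $C$ be the final set, and let $n_+(C)$ and $n_-(C)$ count its positive and negative signs.

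\begin{proposition}\label{prop:peel}
For any peeling rule, let $\beta_j=1\{j\in C,\ \sigma_j=1\}/(1+n_-(C))$. There is a weight function $w$ with $\EE_Q[\beta_j\mid S_j]=\EE_Q[w_j\mid S_j]$ for all $j$.
\end{proposition}

\begin{proof}
We adapt the leave-one-out argument of \citet{bcs20}. Run the rule on $x$, but report one negative sign fewer than the true total. Let $C'$ be the final set, with $C'=\emptyset$ if the report is impossible or is contradicted by the revealed signs. Set $w_j=1\{j\in C',\ \sigma_j=-1\}/n_-(C')$.

If $\sigma_j(x)=-1$, this run agrees with the truthful run on $\tau_jx$ until $j$ is removed. Hence $j\in C'(x)$ if and only if $j\in C(\tau_jx)$, and in that case the two sets are equal. It follows that $w_j(x)=\beta_j(\tau_jx)$. If $\sigma_j(x)\ne-1$, both sides are zero. The claim follows because $\tau_j$ preserves $Q$ and $S_j$.
\end{proof}

Knockoff+ and AdaPT \citep{lf18} reject the positive signs in $C$, and do so only when $1+n_-(C)\le\alpha\,n_+(C)$. Then $a_j\le\alpha\beta_j$, so both have a witness. For AdaPT, $\tau_j$ replaces $p_j$ by $1-p_j$. For model-X knockoffs, we include the knockoff variables in the data, and $\tau_j$ swaps the $j$th covariate with its knockoff.

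For the linear model $y\sim N(\bX\theta,\sigma^2I)$, take $Q=N(0,I)$ and $S_j=(\bX_{-j}'y,\|y\|^2)$. Given a fixed-X knockoff matrix $\tilde\bX$, let $\tau_j$ reflect $y$ along $\bX_j-\tilde\bX_j$. This vector is orthogonal to $\bX_j+\tilde\bX_j$ and to all other columns of $\bX$ and $\tilde\bX$. The reflection therefore fixes $S_j$ and exchanges $\bX_j'y$ with $\tilde\bX_j'y$. So it reverses the $j$th knockoff statistic and fixes the others. Theorems~\ref{thm:np} and~\ref{thm:main} now give a finite-sample answer to the problem posed by Fithian and Lei.

\begin{corollary}
Consider a Gaussian linear model whose design has full column rank and more rows than columns, and fix any prior. Some nonrandomized function of $(\bX'y,\|y\|^2)$ controls the FDR at level $\alpha$ for all $(\theta,\sigma^2)$, and has power at least that of dBH and of every fixed-X knockoff+ filter. The procedure of Theorem~\ref{thm:main} loses at most $\eps$ of this power.
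\end{corollary}

\subsection{Equicorrelated $z$-statistics}

The gain over both dBH and knockoffs can be large. Let $Z\sim N_m(\mu,\Sigma)$ have unit variances and all correlations equal to $0.9$, and test $H_i:\mu_i=0$. Here $S_{ij}=Z_j-0.9Z_i$ for $j\ne i$, and $S_i$ is independent of $Z_i$. Under the prior, one random coordinate $I$ has mean $\sqrt{\log m}$ and the others are null. Let $\bar\Phi$ be the standard normal survival function.

Suppose a procedure has the uniform witness. The event $\{i\in\cR,\ R\le m^{1/4}\}$ then has conditional null probability at most $\alpha m^{-3/4}$. By the classical Neyman--Pearson lemma, its probability given $I=i$ tends to zero, because $\bar\Phi^{-1}(\alpha m^{-3/4})\sim\sqrt{1.5\log m}$. When $R>m^{1/4}$, the false discovery proportion is at least $1-m^{-1/4}$. So the power is at most $\alpha+o(1)$.

In any regression with these $z$-statistics, knockoff+ rejects either nothing or at least $1/\alpha$ hypotheses. In the second case its false discovery proportion is at least $1-\alpha$, so its power is at most $\alpha/(1-\alpha)$.

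Now let $w$ give weight one to the \emph{largest} coordinate of $Z$. Then $\EE_Q[w_i\mid S_i]=\bar\Phi(10\max_jS_{ij})$, so $w$ is a witness for the procedure that rejects $H_i$ when
\[
\bar\Phi(Z_i)\le\alpha\,\bar\Phi\big(10\max_{j}S_{ij}\big).
\]
Given $I=i$, each $S_{ij}$ is $N(-0.9\sqrt{\log m},\,0.19)$. By a union bound, $\max_jS_{ij}\le-0.2\sqrt{\log m}$ with probability tending to one. The right side above then tends to $\alpha$ and the left side to zero. Hence $F^*\to1$.

\subsection{Factorial experiments}

In some problems, $S$-validity is exactly the frequentist requirement. Let the assignments $Z=(Z_1,\dots,Z_m)$ of $m$ factors be drawn from a known design $Q$ with full support on a finite product set. We observe $Y=y(Z)$, where the schedule of potential outcomes $y(\cdot)$ is fixed and arbitrary. The randomization test for factor $i$ holds $S_i=Z_{-i}$ fixed. It tests whether $y(\cdot,Z_{-i})$ is constant, that is, whether factor $i$ has no effect at the realized levels of the others. The set of true nulls is thus random.

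Given $Y=y_0$, the assignment has law $Q(\cdot\mid E)$ with $E=y^{-1}(y_0)$. Hypothesis $i$ is null when the level set of $S_i$ through $Z$ lies inside $E$. This is a leave-one-out law. Conversely, $E$ can be any nonempty set, and taking $E=\bigcup_iE_i$ yields condition (ii) of Theorem~\ref{thm:complete}. So a procedure controls the FDR conditionally on $Y$, for all schedules, if and only if it has a witness for each value of $Y$.

\section{Computation}\label{sec:computation}

The algorithm proceeds in rounds. Each round proposes a rejection set and weights, and then calibrates the proposal to make it valid. The calibrated cutoffs act as prices, which guide the next proposal.

The plan follows the no-regret solution of games \citep{fs99} and local algorithms for linear programs \citep{kmw06,pr07}. The ingredient specific to FDR is Lemma~\ref{lem:round}. It shows that calibration charges a proposal at most a constant multiple of $B$, however severely the proposal overspends its budget. This is why the number of rounds is logarithmic in $m$, although the budgets can be of order $1/m$.

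\subsection{One round of calibration}\label{sec:round}

Set
\[
\delta=\frac{\eps}{17},\quad \alpha'=(1-\delta)\alpha,\quad n=\Big\lceil\frac{2m}{\alpha\delta}\Big\rceil,\quad N=n^8,\quad L=\lceil3\log_2n\rceil,\quad K=\Big\lceil\frac{2L}{\delta^3}\Big\rceil .
\]
In this section, $\EE$ and $\PP$ refer to $X\sim Q$ together with the randomness of the algorithm.

We first construct a cap on each price. Write a draw from $Q(\cdot\mid S_i=s)$ as $G_i(s,\cdot)$ applied to a random seed. Draw $n$ seeds $\omega=(\omega_1,\dots,\omega_n)$ once, to be shared by all later computations. Define
\[
\Lambda_i=4m\max_{j\le n}B\big(G_i(S_i,\omega_j)\big),\qquad \Lambda=\sum_i\Lambda_i .
\]
Given $S_i$, the data $X$ and these $n$ points are i.i.d. Therefore
\begin{equation}\label{eq:cap}
\PP(4mB(X)>\Lambda_i\mid S_i)\le 1/n,\qquad \EE\Lambda\le4m^2n\le\delta^2n^3 .
\end{equation}

A \emph{proposal} is a randomized rule that maps $(x,\omega)$ to a set $A\subseteq[m]$ and a vector $w\ge0$ with $\sum_iw_i\le1$. We require $A=\emptyset$ when $B(x)=0$. We turn a proposal into a procedure as follows.

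\paragraph{Step 1: Priorities.} Run the proposal on $X$ and draw an independent $U\sim\mathrm{Unif}(0,1)$. Put
\[
\hat a_i=\frac{1\{i\in A\}}{|A|},\qquad \rho_{ir}=(1+U)(rb_i+B),\qquad \rho_i=\rho_{i,|A|}.
\]
Note that $\rho_i\le4mB$.

\paragraph{Step 2: Calibration.} For each $i$, draw $N$ fresh data sets from $Q(\cdot\mid S_i)$. Run Step 1 on each, using the same $\omega$ and otherwise independent randomness. Let $\hat h_i(c)$ be the average of $\hat a_i1\{\rho_i>c\}-\alpha'w_i$ over these runs, and set
\[
c_i=\Lambda_i\wedge\inf\{c\ge0:\hat h_i(c)\le0\}.
\]

\paragraph{Step 3: Pruning.} Let $\cR_+=\{i\in A:\rho_i>c_i\}$. Output $\cR=\cR_+$ with probability $|\cR_+|/|A|$, and $\cR=\emptyset$ otherwise.

\medskip
This is conditional calibration with $|A|$ as the estimated number of rejections, followed by the homogeneous pruning of \citet{jc23}.

\begin{lemma}\label{lem:round}
For any proposal, the resulting procedure has the witness $(1-\delta)\EE[w_i\mid X]+\delta/m$, and
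\begin{equation}\label{eq:round}
\Pow(\cR)\ \ge\ \EE\Big[b(A)-\sum_i\hat a_i(\rho_i\wedge c_i)+\alpha'\sum_ic_iw_i\Big]-\delta .
\end{equation}
\end{lemma}

\begin{proof}
Define
\[
h_i(c)=\EE\big[\hat a_i1\{\rho_i>c\}-\alpha'w_i\mid S_i,\omega\big],\qquad \Delta_i=\sup_c|\hat h_i(c)-h_i(c)| .
\]
Symmetrize the average of the terms $\hat a_i1\{\rho_i>c\}$, sort the runs by priority, and apply Doob's $L^2$ inequality. This bounds its expected uniform error by $4/\sqrt N$. The average of the terms $\alpha'w_i$ adds at most $1/\sqrt N$. Thus $\EE[\Delta_i\mid S_i,\omega]\le5/n^4$.

Given $(S_i,\omega)$, the cutoff $c_i$ is independent of $X$ and of the output of Step 1 on $X$. Hence, for $\varphi(c)=1$ and for $\varphi(c)=c$,
\begin{equation}\label{eq:indep}
\EE\big[\varphi(c_i)\big(\hat a_i1\{\rho_i>c_i\}-\alpha'w_i\big)\mid S_i,\omega\big]=\EE\big[\varphi(c_i)h_i(c_i)\mid S_i,\omega\big].
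\end{equation}

\emph{Validity.} Averaging over Step 3 turns $1\{i\in\cR\}/R$ into $\hat a_i1\{\rho_i>c_i\}$. If $c_i<\Lambda_i$, then $\hat h_i(c_i)\le0$ by right-continuity, so $h_i(c_i)\le\Delta_i$. If $c_i=\Lambda_i$, then $h_i(c_i)\le\PP(4mB>\Lambda_i\mid S_i,\omega)$. By \eqref{eq:cap} and \eqref{eq:indep},
\[
\EE[a_i\mid S_i]-\alpha'\,\EE[w_i\mid S_i]\ \le\ \frac5{n^4}+\frac1n\ \le\ \frac2n\ \le\ \frac{\alpha\delta}{m}.
\]
This is \eqref{eq:witness} for the stated witness.

\emph{Power.} Runs with $\hat a_i>0$ have $B>0$, so their priorities are almost surely distinct. The jumps of $\hat h_i$ are therefore at most $1/N$. If $c_i>0$, then $\hat h_i$ is positive on $[0,c_i)$, and so $\hat h_i(c_i)\ge-1/N$. In all cases $c_ih_i(c_i)\ge-\Lambda_i(\Delta_i+1/N)$. By \eqref{eq:cap} and \eqref{eq:indep},
\begin{equation}\label{eq:balance}
\EE\sum_ic_i\big(\hat a_i1\{\rho_i>c_i\}-\alpha'w_i\big)\ \ge\ -\frac{6}{n^4}\,\EE\Lambda\ \ge\ -\delta .
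\end{equation}
The mean of $b(\cR)$ over Step 3 is
\begin{align*}
b(\cR_+)\frac{|\cR_+|}{|A|}
&\ge b(A)-\sum_{i\in A\setminus\cR_+}\Big(b_i+\frac{B}{|A|}\Big)
\ \ge\ b(A)-\sum_i\hat a_i\rho_i1\{\rho_i\le c_i\}\\
&= b(A)-\sum_i\hat a_i(\rho_i\wedge c_i)+\sum_ic_i\hat a_i1\{\rho_i>c_i\}.
\end{align*}
Taking expectations and using \eqref{eq:balance} gives \eqref{eq:round}.
\end{proof}

\subsection{Recursive refinement of the proposal}

Given the cutoffs, the right side of \eqref{eq:round} separates into a payoff for $A$ and a payoff for $w$. We improve each by mirror ascent with a weighted entropy, as in the multi-scale online learning of \citet{bdhn19}. A proof of the following standard bound is included in Appendix~\ref{app:proofs}.

\begin{lemma}\label{lem:mirror}
Let $\mathcal Z\subseteq[0,1]^d$ be compact and convex, and let $z^1\in\mathcal Z$ have positive coordinates. For scales $s_j>0$, define $D(z,z')=\sum_js_j\{z_j\log(z_j/z_j')-z_j+z_j'\}$. For any gain vectors with $|g_j^k|\le s_j$, let
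\begin{equation}\label{eq:update}
z^{k+1}=\arg\max_{z\in\mathcal Z}\ \big\{\delta\langle g^k,z\rangle-D(z,z^k)\big\}.
\end{equation}
Then, for every $z\in\mathcal Z$,
\[
\sum_{k=1}^K\langle g^k,z-z^k\rangle\ \le\ \frac{D(z,z^1)}{\delta}+\delta\sum_{k=1}^K\sum_jz_j^k|g_j^k| .
\]
\end{lemma}

At a data set $x$, we run two instances of \eqref{eq:update}. Superscripts denote rounds.

\paragraph{The set learner.} A random set $A$ defines an array $y_{ir}=\PP(i\in A,\ |A|=r)$ for $i,r\in[m]$. Let $\cY$ be the set of these arrays. With $\pi_r=r^{-1}\sum_iy_{ir}$, it is the polytope given by $0\le y_{ir}\le\pi_r$ and $\sum_r\pi_r\le1$. A set with a given array can be drawn by choosing $r$ and then sampling systematically. The learner works on $\cY$ with
\[
y^1_{ir}=\frac r{m^2},\qquad s_{ir}=2\Big(b_i+\frac Br\Big),\qquad g_{ir}^k=b_i-\frac{\rho_{ir}^k\wedge c_i^k}{r}.
\]
If $B(x)=0$, we set $y^k=0$ in every round.

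\paragraph{The weight learner.} The size of the prices is not known in advance, so this learner has one coordinate for each $i\in[m]$ and each scale $\ell\in\{0,\dots,L\}$. It works on $\{v\ge0:\sum_{i,\ell}v_{i\ell}\le1\}$, with starting point, scales and gains
\[
v^1_{i\ell}=2^{-L},\qquad s'_{i\ell}=2^{-\ell}\Lambda_i,\qquad \gamma_{i\ell}^k=c_i^k\wedge s'_{i\ell}.
\]
The starting point is feasible because $m(L+1)\le n^3\le2^L$. Coordinates with $\Lambda_i=0$ are omitted.

\paragraph{The procedure.} The $k$th proposal draws $A^k$ with array $y^k$ and sets $w_i^k=\sum_\ell v_{i\ell}^k$. Steps 1--3 applied to this proposal give priorities $\rho_{ir}^k$, cutoffs $c_i^k$ and a rejection set $\cR^k$. Both learners are then updated. The final output is $\cR^k$ for an independent, uniformly random $k\in[K]$.

\medskip
To compute $c_i^k$, Step 2 runs the $k$th proposal from scratch on resampled data. That proposal uses only the cutoffs of rounds $1,\dots,k-1$, so the recursion terminates. Multiplying all $b_i$ by a constant rescales the priorities, cutoffs, scales and gains together, and leaves the output unchanged.

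\subsection{Proof of Theorem~\ref{thm:main}}

\paragraph{Claim 1.} Each $\cR^k$ is $S$-valid by Lemma~\ref{lem:round}, and so is their mixture.

\paragraph{Claim 2.} Define the average payoffs
\[
\Gamma_1=\frac1K\sum_k\langle g^k,y^k\rangle,\qquad \Gamma_2=\frac1K\sum_k\sum_ic_i^kw_i^k .
\]
Given $X$ and $y^k$, the set $A^k$ is independent of $U^k$ and $c^k$. Averaging \eqref{eq:round} over $k$ therefore gives
\begin{equation}\label{eq:avg}
\Pow(\cR)\ge\EE[\Gamma_1+\alpha'\Gamma_2]-\delta .
\end{equation}

We compare both payoffs with a trimmed average of the cutoffs. Let $u_i$ be the smallest of the numbers $2^{-\ell}\Lambda_i$, $0\le\ell\le L$, that $c_i^k$ exceeds in at most $\delta K$ rounds. It exists because $c_i^k\le\Lambda_i$. Set
\[
\lambda_i=\frac1K\sum_k(c_i^k\wedge u_i).
\]
Either $u_i=2^{-L}\Lambda_i$, or $c_i^k>u_i/2$ in more than $\delta K$ rounds. Hence
\begin{equation}\label{eq:trim}
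u_i\le2\lambda_i/\delta+2^{-L}\Lambda_i .
\end{equation}

\emph{The set learner.} Suppose $B>0$. Every $y\in\cY$ satisfies $\sum_{i,r}s_{ir}y_{ir}\le4B$. Since $y_{ir}^1\ge m^{-2}$, we have $D(y,y^1)\le4B(2\log m+1)\le4B\delta^2K$. Apply Lemma~\ref{lem:mirror} to the array of a fixed set $A$ of size $r$:
\[
\Gamma_1\ \ge\ b(A)-\frac1r\sum_{i\in A}\frac1K\sum_k(\rho_{ir}^k\wedge c_i^k)-8\delta B ,
\]
where the middle term is absent if $A=\emptyset$. In rounds with $c_i^k\le u_i$, the summand is at most $c_i^k\wedge u_i$. In the remaining rounds, of which there are at most $\delta K$, it is at most $2(rb_i+B)$. So the middle term is at most $\bar\lambda(A)+4\delta B$, and
\begin{equation}\label{eq:gamma1}
\Gamma_1\ \ge\ \max_A\{b(A)-\bar\lambda(A)\}-12\delta B .
\end{equation}
If $B=0$, both sides of \eqref{eq:gamma1} are zero.

\emph{The weight learner.} Fix $i$ with $\Lambda_i>0$, and let $v$ be the unit vector at the coordinate $(i,\ell)$ with $s'_{i\ell}=u_i$. Its average gain is $\lambda_i$, and $D(v,v^1)\le Lu_i+2^{1-L}\Lambda$. The gains are nonnegative, and $\langle\gamma^k,v^k\rangle\le\sum_jc_j^kw_j^k$. By Lemma~\ref{lem:mirror}, the bound $\delta K\ge2L/\delta^2$, and \eqref{eq:trim},
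\[
\lambda_i\ \le\ (1+\delta)\Gamma_2+\frac{Lu_i+2^{1-L}\Lambda}{\delta K}\ \le\ (1+\delta)\Gamma_2+\delta\lambda_i+2^{-L}\Lambda .
\]
If $\Lambda_i=0$ then $\lambda_i=0$. Therefore
\begin{equation}\label{eq:gamma2}
\Gamma_2\ \ge\ (1-2\delta)\max_i\lambda_i-2^{-L}\Lambda .
\end{equation}

\emph{Conclusion.} By \eqref{eq:cap}, $2^{-L}\EE\Lambda\le\delta$. The maximum in \eqref{eq:gamma1} is nonnegative, and $\alpha'(1-2\delta)\ge(1-3\delta)\alpha$. Combining \eqref{eq:avg}, \eqref{eq:gamma1} and \eqref{eq:gamma2},
\[
\Pow(\cR)\ \ge\ (1-3\delta)\,\EE\Big[\max_A\{b(A)-\bar\lambda(A)\}+\alpha\max_i\lambda_i\Big]-14\delta .
\]
The variables $\Lambda_i,c_i^1,\dots,c_i^K$ are computed from $S_i$ and from randomness independent of $X$. So $\lambda_i^\circ=\EE[\lambda_i\mid X]$ is a function of $S_i$. It is integrable because $\lambda_i\le\Lambda_i$. Thus $\lambda^\circ$ is a price system. By Jensen's inequality given $X$, the last expectation is at least $F(\lambda^\circ)\ge F^*$. Since $F^*\le1$, we obtain $\Pow(\cR)\ge F^*-17\delta=F^*-\eps$.

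\paragraph{Claim 3.} Let $J_k$ be the number of data sets visited in producing the $k$th proposal. Then $J_1=1$ and $J_{k+1}=J_k+mNJ_k$. All $K$ rounds visit $(1+mN)^K$ data sets, and each visit takes $O(mn)$ oracle calls. The total is $n^{O(K)}=\exp\{O(\delta^{-3}\log^2n)\}$. \qed

\section{Discussion}

When the only assumption is the conditional null law of each hypothesis, choosing an FDR procedure amounts to choosing a weight function and a way to spend the resulting budgets. Both choices can be made nearly optimally by resampling from those laws.

Theorem~\ref{thm:main} is a result about complexity. Its constants are far too large for routine use, and we report no simulations. We do not know whether polynomially many oracle calls suffice. The algorithm is also randomized, even where the exact optimum need not be. For practice, Lemma~\ref{lem:round} may be the most useful step. It makes any fitted proposal valid using polynomially many runs, and any fitted prices bound the remaining loss of power through \eqref{eq:gap}. Conditionally composite nulls, such as $\theta_i\le0$, are not covered here.

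\subsection{Comparison with FDR control for fixed nulls}\label{sec:fixed}

Our optimality results concern $S$-valid procedures, and some procedures that control the FDR for fixed nulls are not $S$-valid. Take two independent $p$-values and $\alpha<1/4$. Reject $H_i$ when $p_i\le\alpha$ and the other $p$-value is at most $1/2$. A union bound gives $\FDR\le\alpha$ for every fixed null set. For $E_1=\{p_2\le1/2\}$ and $E_2=\{p_1\le1/2\}$, however, condition (ii) of Theorem~\ref{thm:complete} would require $\alpha-\alpha^2\le3\alpha/4$, which is false.

We have not solved the optimization over this larger class. For the guarantee $\FDR\le\alpha|\cH_0|/m$ that BH provides under independence, no such gap arises.

\begin{corollary}
Consider independent $p$-values with arbitrary non-null densities, and any prior, under which the effects may be dependent. Run the algorithm with $w_i^k=1/m$ in place of the weight learner. Its FDR is at most $\alpha|\cH_0|/m$ for every $P\in\cP$, and its power is within $\eps$ of the best among all procedures with that guarantee.
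\end{corollary}

\begin{proof}
The FDR bound follows from Lemma~\ref{lem:round} and \eqref{eq:fdr}. Take any competitor with the same guarantee. Let $i$ be the only null, and let the other $p$-values be uniform on short intervals. The average of $\EE_Q[a_i\mid p_{-i}]$ over every small cube is then at most $\alpha/m$. By Lebesgue differentiation, the competitor has the uniform witness.

Now replace $\max_i\lambda_i$ by $m^{-1}\sum_i\lambda_i$ in $F$ and in \eqref{eq:gap}, so that the new $F^*$ bounds the competitor's power. In the proof of Claim 2, replace \eqref{eq:gamma2} by the immediate bound $\Gamma_2\ge m^{-1}\sum_i\lambda_i$.
\end{proof}

\subsection{Extension: restricting the rejection set}

Procedures that maximize power under an FDR constraint may occasionally reject many unpromising hypotheses \citep{hr21,rhpa22}. An analyst can forbid this by requiring $\cR\subseteq\mathcal E(X)$ for an eligible set such as $\{i:p_i\le\alpha\}$. Theorems~\ref{thm:np} and~\ref{thm:main} hold for the restricted class, with the maximum in $F$ taken over $A\subseteq\mathcal E(X)$. For the nonrandomization claim, $\mathcal E$ must be a function of $T$. The set learner is run on $\mathcal E(x)$ in place of $[m]$, and pruning only removes hypotheses, so the proofs are unchanged.

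\appendix

\section{Proofs}\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:mirror}]
Let $\tilde z_j=z_j^k\exp(\delta g_j^k/s_j)$. Then $z^{k+1}$ minimizes $D(\cdot,\tilde z)$ over $\mathcal Z$. Its coordinates are positive, because $t\log t$ has slope $-\infty$ at zero and $\mathcal Z$ contains a positive point. The first-order condition at $z^{k+1}$ gives $D(z,z^{k+1})\le D(z,\tilde z)$ for all $z\in\mathcal Z$. Using $e^t-1\le t+t^2$ for $|t|\le1$, and $|g_j^k|\le s_j$,
\begin{align*}
D(z,z^{k+1})-D(z,z^k)
&\le-\delta\langle g^k,z\rangle+\sum_js_jz_j^k\big(e^{\delta g_j^k/s_j}-1\big)\\
&\le-\delta\langle g^k,z-z^k\rangle+\delta^2\sum_jz_j^k|g_j^k| .
\end{align*}
Sum over $k$ and use $D\ge0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:np}]
\emph{An optimal procedure.} Describe a procedure by the probabilities $\pi_A(x)=\PP(\cR=A\mid X=x)$. The pairs $(\pi,w)$ satisfying \eqref{eq:witness} form a convex, weak-$*$ compact subset of $L^\infty(Q)^{2^m+m}$. Power is linear and weak-$*$ continuous because $b_i\in L^1(Q)$, so its maximum is attained. The maximum is at most $F^*$ by \eqref{eq:gap}, and at least $F^*$ by Theorem~\ref{thm:main}.

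\emph{Optimal prices.} Since $F(\lambda)\ge\alpha\,\EE_Q\max_i\lambda_i$, a minimizing sequence is bounded in $L^1(Q)^m$. By the theorem of \citet{komlos67}, such a sequence has a subsequence whose Ces\`aro means converge almost surely to an integrable limit $\lambda$. This limit is a price system. Convexity and Fatou's lemma give $F(\lambda)\le F^*$. Conditions 1--3 state that the three terms in \eqref{eq:gap} vanish.

\emph{Nonrandomization.} Replacing $\pi$ and $w$ by their conditional expectations given $T$ preserves power and \eqref{eq:witness}. So we may work with functions of $T$, whose density we call $q$. Fix the witness $w$ of an optimal procedure. The set of $\pi$ having this witness is convex and weak-$*$ compact, so power is maximized at one of its extreme points. We show that an extreme point is nonrandomized, by a perturbation like that of \citet{km13}.

Otherwise there are sets $A\ne A'$, a number $\eta>0$, and a set $E\subseteq\RR^d$ of positive Lebesgue measure on which $\pi_A,\pi_{A'},q\ge\eta$. By the Lebesgue density theorem, there is a cube $t_0+[0,2h)^d$ whose part outside $E$ has measure less than $h^d$. Hence
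\[
E_0=\big\{t\in t_0+[0,h)^d:\ t+h\xi\in E\ \text{ for all }\xi\in\{0,1\}^d\big\}
\]
has positive measure. The function $\psi=\sum_\xi(-1)^{\xi_1+\dots+\xi_d}1_{E_0+h\xi}$ is supported on $E$, satisfies $|\psi|\le1$, and integrates to zero along every line parallel to a coordinate axis. Thus $\EE_Q[\psi/q\mid T_{-i}]=0$ for every $i$. Moving probability $\pm\eta^2\psi/q$ from $A$ to $A'$ gives two distinct procedures with the same conditional shares $\EE_Q[a_i\mid S_i]$ as $\pi$. Their average is $\pi$, which contradicts extremality.
\end{proof}

\end{document}
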